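# Feasibility of Hierarchical Clustering Under Must-Link, Cannot-Link and ε-Constraints: A Dichotomy for All Hereditary Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi proved that it is **NP**-complete to decide whether a data set has a clustering, with any number of clusters, that satisfies given must-link, cannot-link and ε-constraints. We determine exactly which kinds of data cause this intractability. For every class of ε-neighborhood graphs closed under deleting points, the problem is either in **P** or **NP**-complete, and the boundary is given by an explicit finite list of graph families. For classes also closed under disjoint union, we determine how many cannot-link constraints are needed for hardness: one, three, or unboundedly many. In particular, the problem is **NP**-complete for points on a line with a single cannot-link constraint.

## 1 Introduction and motivation

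A user of a clustering algorithm often knows something about the desired answer. A **must-link** (ML) constraint places two points in the same cluster, and a **cannot-link** (CL) constraint places them in different clusters [13]. The **ε-constraint** [5] demands that each point of a non-singleton cluster be within distance ε of another point of that cluster.

A dendrogram that respects such constraints needs at least one feasible level. Deciding whether one exists is the feasibility problem for hierarchical clustering (FHC). Davidson and Ravi [6] showed that FHC is efficiently solvable for any two of the three constraint types, and **NP**-complete when all three are present.

This does not tell a user who needs all three types whether the difficulty can arise for the data at hand. The data affect feasibility only through the **ε-graph**, which joins two points when their distance is at most ε. We therefore study FHC for ε-graphs from a fixed class. We assume only that the class is **hereditary**, that is, closed under deleting points, and we settle the complexity for every such class. Table 1 gives examples.

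| In **P** | **NP**-complete |
|---|---|
| Components of at most 3 points | Components of at most 4 points |
| One clique, plus components of at most 3 points | Two disjoint cliques |
| $K_{2,n}$ | $K_{3,n}$ |
| Complete multipartite, parts of size at most 3 | Complete multipartite, parts of size at most 4 |
| A matching, or the complement of a matching | The disjoint union of these two graphs |

Table 1: Special cases of Theorem 3.1. Each entry includes all induced subgraphs.

Section 2 reviews related work. Section 3 states the dichotomy and proves its structural part, and Section 4 gives the algorithm. Section 5 considers instances with few CL-constraints. The reductions for the dichotomy appear in the Appendix.

## 2 Previous work and contributions of this paper

The closest result is Theorem 3.1 of [6], which establishes **NP**-completeness for unrestricted ε-graphs. Its reduction uses a specially constructed distance matrix and a quadratic number of CL-constraints. Feasibility with bounds on the number of clusters is treated in [5].

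When ε-graphs are arbitrary disjoint unions of graphs from a finite set, FHC is essentially a constraint satisfaction problem over a finite equality language. Bodirsky and Kára [2] classified these problems. Jonsson, Lagerkvist and Osipov [10] classified versions in which some constraints, such as disequalities, may be used only a few times. The hardness of the relation "$X=Y$ or $X=Z$" with one disequality, which we use, is known (see [10, Section 4.1]). These classifications do not cover general hereditary classes. There, components have unbounded size, and a graph may be allowed while two disjoint copies of it are not.

Our plan of extracting a few hard families by Ramsey's theorem follows the work of Jansen and Marx [9] on subgraph problems. The first step of the structural proof is an elementary variant of a partition theorem of Chudnovsky and Seymour [3]. The algorithm uses a packing theorem of Cornuéjols, Hartvigsen and Pulleyblank [4].

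The main contribution is Theorem 3.1, which classifies all hereditary classes. The theorem of [6] is its special case for the class of all graphs. Theorem 5.1 adds exact thresholds for the number of CL-constraints.

## 3 Feasibility on hereditary classes

### 3.1 Definitions and terminology

**Definition 3.1** *Feasibility problem FHC($\mathcal G$)*

**Instance:** A set $S$ of $n$ points with symmetric distances, a value ε for which the ε-graph $G$ belongs to $\mathcal G$, and a collection of ML- and CL-constraints.

**Question:** Does some partition of $S$ satisfy these constraints and the ε-constraint?

Membership of $G$ in $\mathcal G$ is a promise. Every graph is the ε-graph of a metric with distances 1 and 2, so we work directly with $G$. We write $N(x)$ for the neighborhood of $x$ and $2K_n$ for two disjoint $n$-cliques. Paths have distinct vertices but need not be induced.

A **block** is an equivalence class generated by the ML-constraints. A vertex is **bound** if its block has at least two vertices, and **free** otherwise. In a partition, a **witness** of a vertex is a neighbor in the same cluster. A **solution** is a partition that satisfies the ML- and CL-constraints and gives every bound vertex a witness.

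**Observation 3.1** *An instance is feasible if and only if it has a solution.*

**Proof:** A feasible partition is a solution. Conversely, given a solution, move each free vertex without a witness to a singleton cluster. By symmetry, such a vertex was not a witness of any other vertex. ■

**Definition 3.2** A **template** is a graph $T$ in which each vertex is labeled **anchor**, **core** or **local**. The graph $T[n]$ consists of $n$ copies of $T$ that share their anchors and are otherwise disjoint. Two non-anchor vertices from different copies are adjacent exactly when both are core vertices.

A set $A$ of anchors is a **list** if $A\subseteq N(x)$ for a local vertex $x$, or if $A\subseteq N(x)\cup N(x')$ for local vertices $x,x'$ that each have a local neighbor. A pair $\{w,w'\}$ of anchors is a **switch** if there is a path $w,x,y,w'$ with $x$ and $y$ local.

**Definition 3.3** A template is **hard** if it contains one of the following, and **easy** otherwise.

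- **H1.** A local vertex with three local neighbors.
- **H2.** A path $a,b,c$ with $b$ local and $c$ core, or a path $a,b,c,d$ with $b,c,d$ local. The label of $a$ is arbitrary.
- **H3.** A list of size three.
- **H4.** A list of size two and a switch different from it.
- **H5.** A list $A$ of size two and a local vertex $x$ with two local neighbors, where $A\not\subseteq N(x)$.
- **H6.** A core vertex, and a path $w,x,y$ with $w$ an anchor and $x,y$ local.
- **H7.** Two non-adjacent core vertices and two adjacent local vertices.
- **H8.** Four core vertices $p,q,r,s$ such that $pq$, $qr$ and $rs$ are non-edges.

An **obstruction** is the template induced by the vertices of one such configuration, including those that certify its list or switch. An obstruction has at most ten vertices, so there are finitely many. Each anchor of an obstruction has a local neighbor in it.

### 3.2 Complexity results for the feasibility problem

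**Theorem 3.1** *Let $\mathcal G$ be any hereditary class of graphs.*

*(a) If $2K_n\in\mathcal G$ for all $n$, or some obstruction $T$ satisfies $T[n]\in\mathcal G$ for all $n$, then FHC($\mathcal G$) is **NP**-complete.*

*(b) Otherwise, FHC($\mathcal G$) can be solved in polynomial time, and a feasible clustering can be found when one exists.*

If $\mathcal G$ is defined by forbidden induced subgraphs with at most $h$ vertices, the criterion is a finite test. It suffices to check $n=h$, since any $h$ vertices lie within $h$ copies.

Part (a) is proved in the Appendix. Part (b) follows from the next two propositions, proved in Sections 3.3 and 4 respectively.

**Proposition 3.1** *In case (b), there is a constant $k\ge1$ such that every graph in $\mathcal G$ can be labeled as an easy template with at most $k$ anchors.*

**Proposition 3.2** *On graphs that admit such a labeling, FHC can be solved in time $n^{O(k)}$, even if the labeling is not given.*

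### 3.3 The structure of the tractable classes

**Proof of Proposition 3.1:** Choose $m\ge3$ so that $\mathcal G$ contains neither $2K_m$ nor $T[m]$ for any obstruction $T$. Fix $G\in\mathcal G$. The obstructions consisting of three anchors and a common local neighbor give the following fact.

(∗) No three vertices of $G$ have $m$ pairwise non-adjacent common neighbors.

*Step 1: A dense part and a sparse part.* Let $M=m2^{m+2}$. We partition the vertices into $C$ and $L$ so that $C$ has no independent set of size $M$ and $L$ has no clique of size $M$.

If $G$ has no clique of size $m+2$, take $C=\emptyset$. Otherwise fix such a clique $K$, and let $C$ consist of the vertices with at least three neighbors in $K$. Note that $K\subseteq C$. Among any $M$ vertices, some $m$ have the same neighborhood in $K$. Thus an independent set of size $M$ in $C$ contradicts (∗). A clique of size $M$ in $L$ contains $m$ vertices with $m$ common non-neighbors in $K$, giving an induced $2K_m$.

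*Step 2: Obstructions have few disjoint copies.* Fix an obstruction $T$ and a placement of its anchors in $G$. Consider induced copies of $T$ with this placement, with core vertices in $C$ and local vertices in $L$. We claim that any family of such copies, pairwise disjoint outside the anchors, has size bounded in terms of $m$.

By Ramsey's theorem, a sufficiently large family contains $M$ copies with the following property. For $i<j$, whether $u_i$ is adjacent to $v_j$ depends only on the ordered pair $(u,v)$ of non-anchors of $T$. Here $u_i$ denotes the vertex $u$ in copy $i$.

By Step 1, the vertices $u_i$ form a clique if $u$ is core, and an independent set if $u$ is local. Now let $u\ne v$.

- If $u$ is local and $u_iv_j$ is an edge for all $i<j$, then the first $m$ copies of $u$ and the last three copies of $v$ contradict (∗).
- If $u,v$ are core and $u_iv_j$ is a non-edge for all $i<j$, then the first $m$ copies of $u$ and the last $m$ copies of $v$ induce $2K_m$.

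The same arguments apply to $i>j$. Hence the copies induce $T[M]$, a contradiction.

*Step 3: Choosing the anchors.* For a vertex set $W$, let $G_W$ be the template with anchors $W$, core $C\setminus W$ and local vertices $L\setminus W$.

For a vertex set $X$, form $X^+$ by adding to $X$ a maximal family as in Step 2, for each obstruction and each placement of its anchors in $X$. The size of $X^+$ is bounded in terms of $|X|$ and $m$. By maximality, if $W\supseteq X^+$, then no obstruction in $G_W$ has all its anchors in $X$.

Let $W_1=\emptyset^+$. Then $G_{W_1}$ has no anchor-free obstruction. By H1 and H2, the components of $G[L\setminus W_1]$ have at most three vertices. Call these the small components. Also by H2, a vertex of $L\setminus W_1$ with a neighbor in $C\setminus W_1$ has no other neighbor outside $W_1$.

Let $W_2$ be $W_1^+$ together with all small components that it meets. An obstruction in $G_{W_2}$ has an anchor $u\notin W_1$. Since $u$ has a local neighbor and small components were added whole, $u\in C$. Consequently, no local neighbor of $u$ has a non-anchor neighbor. This rules out H2 and H6. Obstructions of types H1, H7 and H8 have no anchors. So every obstruction in $G_{W_2}$ has type H3, H4 or H5, and contains no core vertex.

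Finally, form $W_2^+$ using only obstructions without core vertices, and add all small components that it meets. Call the result $W_3$. No vertex of $W_3\setminus W_2$ has a local neighbor in $G_{W_3}$. Hence an obstruction in $G_{W_3}$ would have all its anchors in $W_2$. It would then be an obstruction in $G_{W_2}$, and so have no core vertex, contrary to maximality. Thus $G_{W_3}$ is easy, and $|W_3|$ is bounded in terms of $m$. ■

## 4 An efficient algorithm for easy templates

### 4.1 Overview

This section proves Proposition 3.2. Clusters containing anchors will be found by 2-satisfiability, and the other clusters by the following extension of matching. It is the triangle case of the algorithm in [4] for packing edges and hypomatchable subgraphs; see also [8] and, for a weighted version, [1].

**Theorem 4.1 ([4])** *Given a graph and a collection of its triangles, one can in polynomial time partition the vertices into edges and triangles from the collection, or report that this is impossible.*

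Let $G$ be an easy template with anchor set $W$ and core $C$, where $|W|\le k$. The absence of H1–H8 has the following consequences.

- A local vertex with a core neighbor has no other neighbor (H2). We call it a **pendant**.
- The other local vertices form components of $G-W$ with at most three vertices (H1, H2). We call these **pieces**. No anchor is adjacent to a triangle piece or to an end of a three-vertex path piece (H2).
- Each component of the complement of $G[C]$, called a **co-component**, is a triangle or a star, possibly a single vertex (H8). Thus independent subsets of $C$ have size at most three.
- Let $W^*$ be the set of anchors adjacent to pieces of size at least two. Any two members of $W^*$ form a list, and every switch lies in $W^*$. If $C\neq\emptyset$, then $W^*=\emptyset$ (H6).

To find a labeling, note that local vertices have degree at most two in $G-W$. At most five core vertices have this property. Indeed, if $|C|\ge6$, two such vertices would be centers of different stars of the complement, together containing at least $2(|C|-2)>|C|$ vertices. We can therefore try all choices of $W$ and of these exceptional core vertices, and test H1–H8.

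### 4.2 Preprocessing and units

First, must-link each bound anchor to one of its neighbors, trying all of the at most $n^k$ choices. The instance has a solution if and only if one of the resulting instances does.

Next, must-link each bound pendant to its neighbor, each bound end of a three-vertex path piece to the middle vertex, and any two bound vertices of a triangle piece. Every solution already satisfies these links. In the last case, two separated vertices would both need the third as a witness. Any vertex that becomes bound has a neighbor in its block. We may now assume the following.

(P) Every bound anchor and every bound pendant has a neighbor in its block. The bound vertices of each three-vertex piece lie in one block.

A **helper** is a free local vertex. A **unit** is a component of the graph on $S$ formed by the ML pairs and the edges of $G-W$ with a local end. The **body** of a unit is its set of non-helpers. Every non-anchor neighbor of a local vertex lies in the same unit as that vertex.

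**Lemma 4.1** *In a solution, if a body meets a cluster that contains no member of a switch, then it lies within that cluster.*

**Proof:** By (P), any two blocks of a body are joined by a chain of two-vertex pieces with both vertices bound. If the two vertices of such a piece lie in different clusters, then both have anchors as witnesses. These anchors form a switch that meets both clusters. ■

A set of units is **good** if its union contains no anchor and, after deleting some helpers, contains no CL pair and contains a neighbor of each of its bound vertices. A good set can thus form one cluster, with the deleted helpers as singletons.

A single unit is **viable** if it meets this definition with neighbors required only for its bound *local* vertices. A bound core vertex is **exposed** if it has no neighbor in its body. A viable unit is **needy** if it has an exposed vertex. Every other viable unit is good.

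These properties can be tested in polynomial time. Each bound local vertex has at most two helper neighbors, so viability is an instance of 2SAT. For goodness, the bound core vertices with no neighbor in the union of the bodies are independent. There are at most three, and we try all choices of pendant helpers for them.

By Lemma 4.1, if a body meets an anchor-free cluster of a solution, then it lies in that cluster and its unit is viable.

If $C\ne\emptyset$, then $W^*=\emptyset$. Every body then lies in one cluster, and no bound local vertex of a viable unit is adjacent to an anchor. Intersecting units with a cluster gives the following fact.

(†) Let $C\ne\emptyset$. Suppose some viable units have their bodies in one cluster of a solution, and each of their exposed vertices has a witness in their union. Then these units form a good set.

**Lemma 4.2** *(a) The core vertices of a needy unit lie in one co-component, and different needy units use different co-components.*

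*(b) Suppose $U$ is the only needy unit whose body lies in an anchor-free cluster $\pi$ of a solution. Then $U$ is good, or forms a good pair with another unit whose body lies in $\pi$.*

**Proof:** (a) Let $v$ be an exposed vertex of a needy unit. The other core vertices of the unit are non-adjacent to $v$, so they lie in its co-component. If $C$ is a clique, we are done.

Otherwise all pieces are single vertices, by H7. The block of $v$ has a second vertex. By viability, this vertex is neither an anchor nor a one-vertex piece. If it is a pendant, its core neighbor is in the block and differs from $v$, since $v$ is exposed. In either remaining case the unit has a second core vertex, and hence contains an edge of the co-component. A star or triangle has no two disjoint edges.

(b) The witnesses of exposed vertices of $U$ are pendants in $U$ or core vertices. If $\pi$ contains a core vertex outside the co-component of $U$, that vertex is a witness for all of them.

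Otherwise, an exposed vertex with a core witness must be a leaf of a star co-component. Such leaves are pairwise adjacent in $G$, so $U$ has at most one exposed vertex of this kind.

Thus at most one core vertex outside $U$ is needed. Its unit is viable and not needy, and (†) applies. ■

### 4.3 Clusters containing anchors

A **guess** consists of a set $Q$ of at most $7k$ vertices, empty if $C=\emptyset$, and a partition of $W\cup Q$ into **parts** that each contain an anchor. Let $\mathcal R$ consist of the non-viable units and the units containing a core vertex of $Q$. We keep only guesses for which $Q$ lies within the units of $\mathcal R$. A solution **extends** the guess if it induces the guessed partition on $W\cup Q$.

**Lemma 4.3** *For each $U\in\mathcal R$, one can compute in polynomial time a set $O(U)$ of at most two parts such that the following hold.*

*(a) In every solution extending the guess, the body of $U$ lies within the clusters of these parts.*

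*(b) If $|O(U)|=2$, each of the two parts contains a neighbor of every local vertex that has two local neighbors.*

**Proof:** We choose either at most one part, or the parts that meet some list. The size bound and (b) then follow from the absence of H3 and H5.

*Case 1: There is no switch.* Each body lies in one cluster. If the body of $U$ meets $W\cup Q$, the guess determines this cluster.

Otherwise $U$ is non-viable and has no anchor. Its cluster must therefore contain an anchor adjacent to a bound local vertex of $U$. If $U$ has a bound one-vertex piece $x$, use the list $N(x)$. If not, the required anchor lies in $W^*$, and we use $W^*$ when $|W^*|\le2$.

Suppose instead that $|W^*|\ge3$. There is then no three-vertex piece: by H5 one of its vertices would be adjacent to all of $W^*$, giving H3. Add to the body every helper $h$ adjacent to a bound local vertex $x_h$ of $U$. Here $h$ is the only non-anchor neighbor of $x_h$. Every bound local vertex now has a neighbor, so by non-viability the enlarged set contains a CL pair.

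If this pair lies in the body, there is no solution, and we take $O(U)=\emptyset$. Otherwise the cluster of the body omits a helper $h$ of the pair, and so contains an anchor adjacent to $x_h$. There are at most two such vertices $x_h$. Use the list formed by their anchor neighbors.

*Case 2: There is a switch $A$.* By H4, $A$ is the only list of size two. Hence it is the only switch, and $W^*=A$. It follows that $C=Q=\emptyset$, so $U$ is non-viable. Call an anchor *remote* if its part is disjoint from $A$.

If $U$ contains a remote anchor $w$, then its body lies in the cluster of $w$, by Lemma 4.1. The same holds if a bound local vertex $x$ of $U$ is adjacent to a remote anchor $w$. Indeed, $x$ is a one-vertex piece because $w\notin W^*$, and $N(x)=\{w\}$ because $A$ is the only list of size two.

In all other cases, use the list $A$. If the body met any other cluster, it would lie within that cluster, whose anchors are all remote. Then $U$ would contain no anchor, and its bound local vertices would have witnesses in $U$. This would make $U$ viable. ■

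We now define a formula $\Phi$. For $v\in U\in\mathcal R$ and $\pi\in O(U)$, the variable $z(v,\pi)$ means that $v$ is assigned to the part $\pi$. For other parts, $z(v,\pi)$ is the constant false. The formula imposes these conditions on the vertices of the units in $\mathcal R$.

1. Each vertex receives at most one part, and each body vertex receives exactly one. Each vertex of $W\cup Q$ receives its guessed part.
2. ML pairs receive the same part, and CL pairs do not share a part.
3. A bound core vertex may receive only a part that contains one of its neighbors.
4. If $x$ is bound and local, and the part $\pi$ contains no neighbor of $x$, then $z(x,\pi)$ implies $z(y,\pi)$ for some non-anchor neighbor $y$ of $x$.

Only Condition 4 can produce a clause with three literals, and then $x$ has two local neighbors. In that case Lemma 4.3(b) gives $O(U)=\{\pi\}$. So $z(x,\pi)$ is forced to be true, and its negation can be dropped from the clause. Thus $\Phi$ is a 2SAT formula.

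### 4.4 The algorithm and its correctness

For each preprocessed instance and each guess, perform the following tests, and accept if both succeed.

- **Test A:** Is $\Phi$ satisfiable?
- **Test B:** Can the units outside $\mathcal R$ be partitioned into good single units, good pairs, and good triples of needy units?

To perform Test B, form a graph on these units and two dummy vertices. Call the dummies and the good single units *optional*. The edges are the good pairs and all pairs of optional vertices. The permitted triangles are the good triples of needy units and all triples of optional vertices. By Lemma 4.2(a), each pair within a good triple of needy units is good, so these triples are indeed triangles.

Any set of optional vertices that includes both dummies can be split into pairs and triples. Hence Theorem 4.1 decides Test B. The total running time is $n^{O(k)}$.

*If both tests succeed, there is a solution.* Take the clusters given by $\Phi$ and by the good sets, with unused helpers as singletons. These use disjoint sets of units. Bound anchors have witnesses by (P), and the remaining requirements hold by construction.

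*If there is a solution, both tests succeed for some guess.* In each cluster containing an anchor, choose a maximal independent set of its bound core vertices. Put these at most three vertices into $Q$, together with one witness for each. Every bound core vertex of the cluster now has a witness in $Q$.

If the cluster contains the body of exactly one needy unit that has no core vertex in $Q$, add a core vertex of that unit to $Q$. Thus $|Q|\le7k$. Any pendant in $Q$ belongs to the unit of a core vertex in $Q$, so the induced partition of $W\cup Q$ is a permitted guess.

By Lemma 4.3(a), the solution gives a satisfying assignment of $\Phi$. Here a helper of $U$ lying outside the clusters of $O(U)$ is left unassigned.

For Test B, group the needy units outside $\mathcal R$ by the cluster containing their bodies. A group of two or more can be split into pairs and triples, which are good by Lemma 4.2(a) and (†). By the choice of $Q$, a group of one occurs only in an anchor-free cluster. Such a cluster meets no body of a unit in $\mathcal R$, and Lemma 4.2(b) applies. All remaining units outside $\mathcal R$ are viable and not needy, so each is good.

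This proves Proposition 3.2. ■

## 5 Instances with few CL-constraints

The **diamond** is $K_4$ with one edge removed.

**Theorem 5.1** *Let $\mathcal G$ be hereditary and closed under disjoint union.*

*(a) If $\mathcal G$ contains $C_4$, the diamond, or a graph with a five-vertex path, then FHC($\mathcal G$) is **NP**-complete with one CL-constraint.*

*(b) Otherwise, if $K_4\in\mathcal G$, it is in **P** with at most two CL-constraints and **NP**-complete with three.*

*(c) Otherwise, it is in **P** for every fixed number of CL-constraints. With no limit on their number, it is **NP**-complete if $\mathcal G$ contains a connected four-vertex graph, and in **P** if not.*

A **fork** $(X;Y,Z)$ is the condition "$X=Y$ or $X=Z$". We include a proof of the following known fact (cf. [10]).

**Lemma 5.1** *Satisfiability of a system of forks and one disequality is **NP**-hard.*

**Proof:** Given a 3SAT formula, introduce a variable $X_\ell$ for each literal, and require $X_\top\ne X_\bot$. For each Boolean variable $v$, impose $(X_\bot;X_v,X_{\bar v})$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, impose $(J;X_{\ell_1},X_{\ell_2})$ and $(X_\top;J,X_{\ell_3})$, with $J$ new. A satisfying assignment gives a two-valued solution. Conversely, the literals with $X_\ell=X_\top$ are consistent and meet every clause. ■

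In our reductions a **variable** is a block, and its value is its cluster. To put a vertex in a variable is to must-link it to the other vertices put there. Each gadget acting on variables is installed twice, so that all these vertices are bound. A disequality is a CL-constraint between representatives.

**Proof of Theorem 5.1:** (a) We express each fork $(X;Y,Z)$ by a new component. For a five-vertex graph with a path $a,b,c,d,e$, put $a,b$ in $Y$, put $c$ in $X$, and put $d,e$ in $Z$. For $C_4$ or the diamond, take the cycle $a,b,c,d$ with $b,d$ non-adjacent. Put $b,a,c$ in $X,Y,Z$ respectively, and leave $d$ free.

In both gadgets, the vertex in $X$ has a witness exactly when the fork holds. In the second, $d$ can then serve whichever of $a,c$ still needs a witness.

*Hardness in (b).* We reduce from NAE, which asks for a truth assignment under which no triple in a given collection of triples of variables is constant [11]. A $K_4$ with one free vertex and the others in $X,Y,Z$ expresses the condition $D(X,Y,Z)$ that these variables are not all distinct.

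Take variables $P_0,P_1,P_2$, pairwise cannot-linked, with indices modulo 3. For each Boolean variable $v$ and each $i$, impose
$$D(X_{v,i},P_i,P_{i+1})\quad\text{and}\quad D(X_{v,i},X_{v,i+1},P_{i+1}).$$
These say that $X_{v,i}\in\{P_i,P_{i+1}\}$, and that $X_{v,i}=P_i$ implies $X_{v,i+1}=P_{i+1}$. Equivalently, there is $b_v\in\{0,1\}$ with $X_{v,i}=P_{i+b_v}$ for all $i$. For each triple $(u,v,w)$, impose $D(X_{u,0},X_{v,1},X_{w,2})$. This fails exactly when $b_u=b_v=b_w$.

*Algorithms in (b) and (c).* No component has a five-vertex path. So a component with a cycle of length at least four has exactly four vertices, and must be $K_4$. Every other component is a tree of diameter at most three, or a triangle with zero or more leaves attached at one vertex.

For each of the boundedly many components that meet a CL-constraint, try all ways of must-linking each bound vertex to a neighbor. There are polynomially many ways, since a component has at most four non-leaves. Reject if some isolated vertex is bound.

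In the remaining components other than $K_4$, must-link each leaf to its neighbor. In each triangle of these components, must-link the bound vertices of degree two. If there is exactly one, link it to a free vertex of degree two. Each link is either forced or can be satisfied by moving an unconstrained free vertex. Afterwards every bound vertex in these components has a neighbor in its block, so feasibility is preserved.

In case (c), it remains only to check that no block contains a CL pair.

In case (b), at most two CL-constraints define a bipartite graph on the clusters of a solution. The clusters can therefore be merged into at most two, which we label 0 and 1. All four vertices of a $K_4$ have witnesses exactly when their labels have even sum. For each remaining $K_4$, this is necessary if all its vertices are bound, and can otherwise be arranged by moving a free vertex. Together with the ML- and CL-constraints, this is a linear system over GF(2).

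Finally, label all vertices local. A connected four-vertex graph then contains H1 or H2, while a graph with smaller components is easy. The last assertion of (c) follows from Theorem 3.1(a) and Proposition 3.2. ■

**Corollary 5.1** *FHC is **NP**-complete for distinct integer points on a line, with $\epsilon=1$ and one CL-constraint, even if no point occurs in more than one ML- or CL-constraint.*

**Proof:** Use well-separated runs of consecutive integers. Represent each variable of Lemma 5.1 by sufficiently many runs of length three, with the last point of each must-linked cyclically to the first point of the next. All these points must share a cluster, and they then have witnesses.

For each fork $(X;Y,Z)$, take a run of length five. Must-link its second, third and fourth points to unused middle points of $Y$, $X$ and $Z$. The free ends can serve the second and fourth points, and the third has a witness exactly when the fork holds. Place the CL-constraint between unused middle points of $X_\top$ and $X_\bot$. ■

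## 6 Conclusions

We have classified feasibility under ML-, CL- and ε-constraints for every hereditary class of ε-graphs. Finitely many graph families account for all hard classes, and one algorithm handles all the others. The exponent of its running time depends on the class, and we have not tried to optimize it. With a fixed number of CL-constraints, our classification assumes closure under disjoint union. Removing that assumption remains open.

## 7 Appendix A

### Proof of Theorem 3.1(a)

A partition can be checked in polynomial time, so the problem is in **NP**. We use Lemma 5.1, NAE, and the standard problems 3SAT, 3-Coloring and Independent Set [7].

For an obstruction $T$, each construction takes the anchors of $T$ and selected vertices from polynomially many fresh copies of $T$. The result is an induced subgraph of some $T[n]$, and so belongs to $\mathcal G$. A local vertex can be adjacent only to anchors and to vertices taken from its own copy.

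We use variables as in Section 5. Vertices not placed in a block are free. When we describe a solution, unused free vertices are singletons.

**Case H1.** Take a 3SAT formula with at least two clauses. For each clause, take a copy of the local vertex and its three neighbors. Label the neighbors by the literals of the clause. Put all the centers in one block, and cannot-link neighbors with opposite labels. Choosing witnesses for the centers amounts to choosing one literal from each clause consistently.

**Case H2.** We express a fork $(X;Y,Z)$. If $c$ is core, let $d$ be a copy of $c$ from another fresh copy. In both forms of H2 we now have a path $a,b,c,d$ with $b$ local.

The gadget $E(X,Y)$ puts $b$ in $X$ and $c,d$ in $Y$. The vertices $c,d$ witness each other. The vertex $b$ has a witness exactly when $X=Y$ or $a$ is in the cluster of $X$.

If $a$ is not an anchor, use $E(X,Y)$ and $E(X,Z)$, and cannot-link their two copies of $a$. Either copy can join $X$, but not both. This expresses the fork.

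If $a$ is an anchor, take new variables $J\ne J'$ and use $E(J,X)$, $E(J,Y)$, $E(J',X)$ and $E(J',Z)$. One of $J,J'$ is not with $a$, so the fork holds. Conversely, keep $a$ apart from all the original variables. If $X=Y$, place $J$ with $X$ and $J'$ with $a$. The case $X=Z$ is symmetric.

**List gadgets.** In cases H3–H5, let $A$ be the list in the obstruction. We may assume that its certifying vertices $x,x'$ have no anchor neighbors outside $A$. For H3 and H5 there are no other anchors, and for H4 such a neighbor would give H3.

If $A\subseteq N(x)$, put a copy of $x$ alone in a variable $X$. Otherwise, take $x$ with a local neighbor $y$ from one copy, and $x'$ with a local neighbor $y'$ from another. Put $x,x'$ in $X$, and cannot-link the free vertices $y,y'$. In both cases, the gadget can be satisfied exactly when $X$ shares a cluster with a member of $A$. We say that $X$ has list $A$.

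**Case H3.** Cannot-link the three anchors pairwise. For each vertex of a given graph, take a variable with this list, and impose a disequality for each edge. A solution exists exactly when the graph is 3-colorable.

**Case H4.** Let the list be $\{u,u'\}$, and let the switch arise from the path $w,x,y,w'$. After renaming, $u'\notin\{w,w'\}$ and $u\ne w'$. If $u\ne w$, form a block consisting of $u$, $w$ and a fresh local neighbor of each. Cannot-link $w,w',u'$ pairwise. There are now exactly three clusters containing anchors.

For each vertex of a given graph, take variables $J,Y$. Give $J$ the list $\{u,u'\}$, and use a fresh edge $xy$ with $x$ in $J$ and $y$ in $Y$. Since $y$ needs a witness, $Y$ lies in one of the three anchor clusters.

All three are possible: both variables can join $w$, both can join $u'$, or $J$ can join $w$ while $Y$ joins $w'$. Disequalities between the variables $Y$ therefore encode 3-Coloring.

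**Case H5.** Let $A=\{w,w'\}$, where $x$ is not adjacent to $w'$, and let $y,z$ be the local neighbors of $x$. We reduce from NAE. Cannot-link $w$ and $w'$. For each Boolean variable $v$, take variables $X_v\ne X_{\bar v}$, both with list $A$.

For a triple $(X_1,X_2,X_3)$, take a copy of $x,y,z$. Put $x$ in $X_1$, cannot-link $y$ to $X_2$, and cannot-link $z$ to $X_3$. This gadget fails if all three variables are with $w'$. It can be satisfied whenever they are not all equal. Installing it for each NAE triple and for the triple of negated literals gives the reduction.

**Case H6.** Take a graph with $h$ vertices and an integer $2\le t\le h$. For each vertex, form a block from a copy of the core vertex and, from a separate copy, the vertex $x$. Include the neighbor $y$ of $x$ as a free vertex. Cannot-link all the vertices $y$ pairwise, and cannot-link the blocks of adjacent vertices. Add $h-t$ free copies of the core vertex, called spares.

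A block that is not with $w$ must be with its own $y$. It is then the only one of these blocks in its cluster, so its core vertex needs a spare. Hence at least $t$ blocks are with $w$, and they give an independent set.

Conversely, place the blocks of an independent set of size $t$ with $w$. Their core vertices witness each other. Give every other block its $y$ and a spare.

**Cases H7, H8 and $2K_n$.** Satisfiability is **NP**-complete when each variable occurs at most three times [12]. After removing pure literals and renaming, we may assume that each variable occurs at most twice positively and at most once negatively.

For each variable, we create free vertices $t_1,t_2,t_3$, called **tokens**. The first two represent its positive occurrences, and the third its negative occurrence. We specify some *permitted sets*, and cannot-link every two vertices that lie in no common permitted set. The gadgets will have the following properties.

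- The blocks of a variable must take both $t_1$ and $t_2$, or take $t_3$. Either choice suffices.
- The block of a clause must take a token of one of its occurrences. Any one suffices.
- Blocks of different gadgets cannot share a cluster.

Given a solution, make a variable true exactly when its blocks take $t_3$. Each clause then takes the token of a true literal. Conversely, a satisfying assignment lets the variable gadgets leave the tokens of all true literals available. It remains to construct the gadgets.

*(i) H7, or H8 where $pr$ or $qs$ is a non-edge.* For H8, let $B_1=\{p,q\}$ and $B_2=\{r,s\}$, all from one copy. For H7, take the two non-adjacent core vertices from one copy, and put one in each of $B_1,B_2$. Add to each block a local edge from a separate copy.

In either case, each of $B_1$, $B_2$ and $B_1\cup B_2$ has an isolated vertex. Adding a core vertex from a fresh copy leaves none isolated.

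Let $B_3$ be a fresh copy of $B_1$. Let the tokens and one further free vertex $g$ be core vertices from fresh copies. Permit
$$B_i\cup\{t_i\}\ \ (i=1,2,3),\qquad B_1\cup B_2\cup\{g\},\qquad B_3\cup\{g\}.$$
If $B_3$ does not take $t_3$, it takes $g$. Then $B_1$ and $B_2$ cannot share a cluster, since no further vertex could join them. So they take $t_1$ and $t_2$. The permitted sets realize both choices. A clause block is another fresh copy of $B_1$, permitted with each of its tokens.

*(ii) H8 where $pr$ and $qs$ are edges.* From one copy, take $B=\{q,r\}$, $t_1=p$ and $t_2=s$. Let $t_3$ be a core vertex from a fresh copy. Permit $B\cup\{t_1,t_2\}$ and $B\cup\{t_3\}$. Without $t_3$, the vertex $q$ needs $s$ and the vertex $r$ needs $p$. A clause block is a fresh copy of $B$, permitted with each of its tokens.

*(iii) Two disjoint cliques $K,K'$.* Every block has one vertex in each clique, and so needs a further vertex from each. For a variable block $B$, take $t_1,t_3\in K$ and $t_2,g\in K'$, with $g$ free. Permit $B\cup\{t_1,t_2\}$ and $B\cup\{t_3,g\}$. Without $t_3$, the block needs $t_1$, which excludes $g$ and forces $t_2$.

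Give each clause block two private free vertices, one in each clique. For each of its tokens, permit the block together with that token and the private vertex of the opposite clique. The two private vertices are cannot-linked, so a token is necessary, and any one suffices.

This covers all obstructions and $2K_n$, and completes the proof of Theorem 3.1. ■
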